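\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\en}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\begin{frontmatter}

\title{The Optimal Modulus of Stability of Diffusion Fr\'{e}chet Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diffusion Fr\'{e}chet functions and vectors describe the shape of a probability distribution at each scale $t>0$. Their use on noisy data rests on their Wasserstein stability, proved by D\'{i}az Mart\'{i}nez, Lee, Kim and Mio. On a weighted network, the known error bound is linear in the Wasserstein distance of the commute-time metric, with a constant that can grow like the square root of the number of nodes. We show that the true dependence is quadratic, up to a logarithmic correction whose exact coefficient we determine. If $s = W_2^2/t \leq 1$, the largest possible error on networks with $n$ nodes is
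\[
s \left( \sqrt{\frac{\log \min\{n, 1/s\}}{4\pi}} + O(1) \right),
\]
uniformly in $n$, $s$ and $t$.

We also prove a stability theorem, with the same optimal coefficient, on all compact resistance spaces. This class includes metric graphs, real trees and many fractals. No regularity of the reference measure is required.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Relative abundances of interacting species, and many other kinds of data, take the form of a probability distribution on a weighted network. Such a distribution is only observed approximately. A descriptor of its shape is therefore useful to the extent that we know how far an error in the distribution can move it. This paper determines the worst case for the multiscale descriptors introduced by D\'{i}az Mart\'{i}nez, Lee, Kim and Mio \cite{dlkm}. If $d_t$ is the diffusion distance at scale $t>0$ \cite{coifman}, the {\em diffusion Fr\'{e}chet function\/} of a probability measure $\alpha$ is
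\begin{equation} \label{E:frechet}
V_{\alpha,t}(v) = \int d_t^2(x,v) \, d\alpha(x) \,.
\end{equation}
For a distribution $\xi$ on a network, it is called the {\em diffusion Fr\'{e}chet vector\/} and denoted $F_{\xi,t}$.

The main result of \cite{dlkm} is that these descriptors are Wasserstein stable. In $\real^d$, it states that $\|V_{\alpha,t} - V_{\beta,t}\|_\infty \leq (8\pi t)^{-d/2}(et)^{-1/2}\, W_1(\alpha,\beta)$. This constant cannot be lowered, as one sees by letting two point masses approach each other. On a connected network with Laplacian $\Delta$, it states that
\begin{equation} \label{E:old}
\|F_{\xi,t} - F_{\zeta,t}\|_\infty \leq
4 \sqrt{\frac{\Tr e^{-2t\Delta} - 1}{2et}} \; W_1(\xi,\zeta) \,,
\end{equation}
where Wasserstein distances are taken with respect to the commute-time distance. Stability on other metric spaces with a diffusion kernel is left open in \cite{dlkm}. Topological summaries of Fr\'{e}chet functions were later shown to be stable by Hang, M\'{e}moli and Mio \cite{hang} and by Mio and Needham \cite{mio}, in settings that include diffusion distances on manifolds. The triangle inequality argument used in this line of work removes the trace from \eqref{E:old} (see \eqref{E:first} below), but it still gives a bound of first order in the Wasserstein distance.

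We show that the error is in fact almost of second order. On every connected network with $n$ nodes,
\begin{equation} \label{E:new}
\|F_{\xi,t} - F_{\zeta,t}\|_\infty \leq
\frac{W_2^2}{t} \left( \sqrt{\frac{\log\left(1 + \min\{n, 4t/W_2^2\}\right)}{4\pi}} + 7 \right),
\end{equation}
where $W_2 = W_2(\xi,\zeta)$. Moreover, for every $n$ and every value of $W_2^2/t$ in $(0,1]$, a weighted path attains this bound with $7$ replaced by another absolute constant. As a consequence, the error is at most a universal multiple of $(W_p/\sqrt{t})^p$ if and only if $p<2$.

The square of the commute-time distance is the effective resistance, and this lets us pass from networks to the compact resistance spaces of Kigami \cite{kigami01,kigami12}. Continuity of heat kernels in the resistance metric has been studied by Bifulco and Mugnolo \cite{bifulco} and by Oishi \cite{oishi}. Proposition 3.11 of \cite{oishi} gives a Lipschitz constant of order $t^{-2}$ for small $t$, with a prefactor that depends on the total mass and the diameter. For Fr\'{e}chet functions, we obtain a Lipschitz constant of order $t^{-1}\sqrt{\log(1/t)}$, as well as a modulus of continuity that does not involve the reference measure at all. Both have the optimal leading coefficient.

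Our proofs draw on several earlier ideas. The main step is an estimate for a time derivative of the heat semigroup. A square root of a logarithm can be extracted for such derivatives from the sector of analyticity found by Liskevich and Perelmuter \cite{lp}, or from the thermodynamic uncertainty relation of Koyuk and Seifert \cite{ks}. The latter leads to $\sqrt{(\log n)/8}$ where we need $\sqrt{(\log n)/4\pi}$. To reach the sharp constant, and to make it independent of $n$, we use a Bellman function along the heat flow (cf.\ \cite{cd}). One of its factors is the Gaussian isoperimetric function, whose use in semigroup interpolation goes back to Bakry and Ledoux \cite{bl}. Our extremal networks exploit a concentrated passage time, as does an example of Norris, Peres and Zhai \cite{npz} on hitting probabilities.

Section \ref{S:distance} collects the facts we need about diffusion distances and effective resistance. We prove \eqref{E:new} in Section \ref{S:networks} and its optimality in Section \ref{S:extremal}. Resistance spaces are treated in Section \ref{S:spaces}, and Section \ref{S:remarks} discusses what remains open.

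\section{Diffusion Distances and Effective Resistance} \label{S:distance}

Let $X$ be the set of $n \geq 2$ nodes of a connected network with symmetric edge weights $w_{xy} \geq 0$. It is convenient to give each node a mass $m(x)>0$. The setting of \cite{dlkm} is that of {\em unit masses}, $m \equiv 1$, and we reserve the notation $F_{\xi,t}$ for this case. The inner product $\ip{\cdot}{\cdot}$ and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ of functions on $X$ are taken with respect to $m$. The Laplacian and the energy form are
\begin{align*}
\Delta f(x) &= \frac{1}{m(x)} \sum_y w_{xy} \left(f(x) - f(y)\right), \\
\en(f,g) &= \ip{\Delta f}{g} = \sum_{\{x,y\}} w_{xy} \left(f(x)-f(y)\right)\left(g(x)-g(y)\right).
\end{align*}
The operators $P_t = e^{-t\Delta}$ are self-adjoint, preserve positivity and fix constants. In particular, they contract $\|\cdot\|_1$. We put $e_x = \mathbf{1}_{\{x\}}/m(x)$ and write $p_t(x,y) = P_t e_x(y)$ for the heat kernel.

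Let $0 = \lambda_1 < \lambda_2 \leq \ldots \leq \lambda_n$ be the eigenvalues of $\Delta$, with orthonormal eigenfunctions $\phi_k$. The diffusion distance $d_t(x,y) = \|P_t e_x - P_t e_y\|_2$ and the {\em effective resistance\/} $R$ are given by
\begin{equation} \label{E:spectral}
\begin{split}
d_t^2(x,y) &= \sum_{k \geq 2} e^{-2\lambda_k t} \left(\phi_k(x) - \phi_k(y)\right)^2, \\
R(x,y) &= \sum_{k \geq 2} \frac{\left(\phi_k(x) - \phi_k(y)\right)^2}{\lambda_k}
= \sup_{\en(f,f)>0} \frac{(f(x)-f(y))^2}{\en(f,f)} \,.
\end{split}
\end{equation}
Thus, $R$ does not depend on $m$, and $\sqrt{R}$ is the commute-time distance of \cite{dlkm}. For $p \geq 1$, the associated Wasserstein distance \cite{villani} satisfies
\[
W_p^p(\alpha,\beta) = \min_{\mu \in \Gamma(\alpha,\beta)} \int R(x,y)^{p/2} \, d\mu(x,y) \,,
\]
where $\Gamma(\alpha,\beta)$ is the set of couplings of $\alpha$ and $\beta$. Note that $W_2^2$ is the $1$-Wasserstein distance of the metric $R$.

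For $x \neq y$, the {\em potential\/} of the pair $(x,y)$ is the function $g$ determined by
\begin{equation} \label{E:potential}
\Delta g = \frac{e_x - e_y}{R(x,y)} \,, \qquad g(y) = 0 \,.
\end{equation}
By \eqref{E:spectral}, $g(x) = 1$. By the maximum principle, $0 \leq g \leq 1$.

As in \cite{dlkm}, stability reduces to a statement about three points. Suppose that $|d_t^2(x,v) - d_t^2(y,v)| \leq c(x,y)$ for all $x,y,v$. Integration against a coupling gives
\begin{equation} \label{E:coupling}
\|V_{\alpha,t} - V_{\beta,t}\|_\infty \leq \int c \, d\mu
\qquad \text{for all } \mu \in \Gamma(\alpha,\beta) \,.
\end{equation}
If $c = \omega(R)$ with $\omega$ concave, Jensen's inequality for an optimal coupling then yields the bound $\omega(W_2^2)$. We use this for functions $\omega(r) = r\psi(1/r)$, $\omega(0)=0$, which are concave whenever $\psi$ is concave and nonnegative.

A first choice of $c$ is elementary. Let $D_t$ be the diameter of $(X,d_t)$. Since $\lambda e^{-2\lambda t} \leq 1/(2et)$, the formulas \eqref{E:spectral} and the triangle inequality give
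\begin{equation} \label{E:first}
d_t^2(x,y) \leq \frac{R(x,y)}{2et} \,, \qquad
\left|d_t^2(x,v) - d_t^2(y,v)\right| \leq 2 D_t \sqrt{\frac{R(x,y)}{2et}} \,.
\end{equation}
To do better, we estimate separately the two brackets in the identity
\begin{equation} \label{E:split}
d_t^2(x,v) - d_t^2(y,v) =
\left[p_{2t}(x,x) - p_{2t}(y,y)\right] - 2\left[p_{2t}(x,v) - p_{2t}(y,v)\right].
\end{equation}

We also need to take limits of networks. Define a continuous function on $[0,\infty)$ by $h_t(c) = c^{-1} e^{-2t/c}$ and $h_t(0) = 0$.

\begin{lemma} \label{L:hilbert}
Let $\iota$ be any map from $X$ to a real Hilbert space $H$ such that $\|\iota x - \iota y\|_H^2 = R(x,y)$, and let
\[
\Sigma = \frac{1}{2m(X)} \iint (\iota x - \iota y) \otimes (\iota x - \iota y) \, dm(x)\, dm(y) \,.
\]
Then, $d_t^2(x,y) = \ip{h_t(\Sigma)(\iota x - \iota y)}{\iota x - \iota y}_H$.
\end{lemma}

\begin{proof}
By polarization, $R$ determines the inner products of the vectors $\iota x - \iota y$. Their closed span is invariant under $\Sigma$, so the right-hand side does not depend on $\iota$. Take $\iota x = (\phi_k(x)/\sqrt{\lambda_k})_{k \geq 2}$. Then, $\Sigma$ is diagonal with entries $1/\lambda_k$, and the claim is \eqref{E:spectral}.
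\end{proof}

By polynomial approximation of $h_t$, the operator $h_t(\Sigma)$ depends continuously on $\Sigma$ in the operator norm.

\section{Stability of Diffusion Fr\'{e}chet Vectors} \label{S:networks}

We start with the second bracket in \eqref{E:split}. The following inequality is obtained by running one heat flow forward and another backward.

\begin{lemma} \label{L:bellman}
Let $a \in C^2([0,\infty))$ and $b \in C^2([0,1])$ be positive functions with $a a'' = 1/4$ and $b b'' = -1$. If $f \geq 0$, $0 \leq g \leq 1$ and $T>0$, then
\[
T \left| \ip{f}{\Delta P_T g} \right| \leq \ip{a(f)}{b(P_T g)} - \ip{a(P_T f)}{b(g)} \,.
\]
\end{lemma}

\begin{proof}
For $0 \leq s \leq T$, let $f_s = P_s f$, $g_s = P_{T-s} g$ and $\Psi(s) = \ip{a(f_s)}{b(g_s)}$. Then,
\[
-\Psi'(s) = \en\left(f_s, a'(f_s) b(g_s)\right) - \en\left(g_s, a(f_s) b'(g_s)\right).
\]
Fix an edge $\{x,y\}$ and put $\delta_1 = f_s(x) - f_s(y)$ and $\delta_2 = g_s(x) - g_s(y)$. Write the increments of $a'b$ and $ab'$ as integrals along the segment from $(f_s(y), g_s(y))$ to $(f_s(x), g_s(x))$. The edge contributes $w_{xy}$ times
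\begin{multline*}
\delta_1 \int_0^1 \left(a''b \, \delta_1 + a'b' \, \delta_2\right)
- \delta_2 \int_0^1 \left(a'b' \, \delta_1 + ab'' \, \delta_2\right) \\
= \int_0^1 \left( \frac{b}{4a}\, \delta_1^2 + \frac{a}{b}\, \delta_2^2 \right)
\geq |\delta_1 \delta_2| \,.
\end{multline*}
Summing over the edges, $-\Psi'(s) \geq |\en(f_s,g_s)| = |\ip{f}{\Delta P_T g}|$. Integration over $[0,T]$ proves the lemma.
\end{proof}

\begin{lemma} \label{L:off}
Let $f \geq 0$ with $\|f\|_1 = 1$. For $x \neq y$ and $T>0$, put $R = R(x,y)$ and $N = \min\{m(X), 2T/R\}$. Then,
\[
\left| P_T f(x) - P_T f(y) \right| \leq
\frac{R}{T} \left( \sqrt{\frac{\log\left(1 + N\|f\|_2^2\right)}{4\pi}} + \frac{4}{3} \right).
\]
\end{lemma}

\begin{proof}
Let $g$ be the potential \eqref{E:potential}. We have $|P_T g - g| \leq 1$ and $\|P_T g - g\|_1 \leq T\|\Delta g\|_1 = 2T/R$. Hence,
\begin{equation} \label{E:reduce}
P_T f(x) - P_T f(y) = R \, \ip{f}{\Delta P_T g}
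\quad \text{and} \quad \|P_T g - g\|_1 \leq N \,.
\end{equation}
Let $\gamma$ be the standard Gaussian density, and set
\[
L = \log\left(1 + N\|f\|_2^2\right), \quad
r = \big(2 + \sqrt{L}\big)^{1/2}, \quad
\varepsilon = \frac{1}{rN} \,, \quad
\kappa = \int_{-r}^{r} \gamma \,.
\]
Define $a$ on $[0,\infty)$ and $b$ on $[0,1]$ parametrically by
\begin{align*}
a\left( \varepsilon \int_0^\theta e^{\sigma^2/2} \, d\sigma \right) &= \frac{\varepsilon}{2}\, e^{\theta^2/2}, && \theta \geq 0, \\
b\left( \frac{1}{\kappa} \int_{-r}^\theta \gamma(\sigma) \, d\sigma \right) &= \frac{\gamma(\theta)}{\kappa}, && |\theta| \leq r .
\end{align*}
At the points with parameter $\theta$, we have $a' = \theta/2$ and $b' = -\theta$. One more differentiation gives $aa'' = 1/4$ and $bb'' = -1$. Moreover, $a \geq \varepsilon/2$, $|b'| \leq r$ and $0 < b \leq 1/(\kappa\sqrt{2\pi})$. By Lemma \ref{L:bellman} and \eqref{E:reduce},
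\begin{equation} \label{E:twoterms}
\begin{split}
T \left| \ip{f}{\Delta P_T g} \right|
&\leq \ip{a(f) - \varepsilon/2}{b(P_T g)} + \frac{\varepsilon}{2} \, \ip{1}{b(P_T g) - b(g)} \\
&\leq \frac{\|a(f) - \varepsilon/2\|_1}{\kappa\sqrt{2\pi}} + \frac{1}{2} \,.
\end{split}
\end{equation}

Let $u \geq 0$ be the argument of $a$ with parameter $\theta$. If $\theta \geq 1$, then $u/\varepsilon \geq e^{(\theta-1)^2/2}$. Thus, in all cases, $\theta \leq 1 + \sqrt{2\log(1 + u/\varepsilon)}$. Since $a$ is convex,
\[
a(u) - \frac{\varepsilon}{2} \leq u \, a'(u) \leq
u \left( \frac{1}{2} + \sqrt{\frac{\log(1 + u/\varepsilon)}{2}} \right).
\]
The expression in parentheses is concave in $u$. Jensen's inequality for the probability measure $f\,dm$ gives
\[
\|a(f) - \varepsilon/2\|_1 \leq
\frac{1}{2} + \sqrt{\frac{\log(1 + rN\|f\|_2^2)}{2}}
\leq \frac{1}{2} + \sqrt{\frac{L + \log r}{2}}
\leq 1 + \sqrt{\frac{L}{2}} \,.
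\]
For the last step, note that $\log r \leq (1+\sqrt{L})/2$, so that $L + \log r \leq (\sqrt{L} + 1/\sqrt{2})^2$. By Chebyshev's inequality, $\kappa \geq 1 - r^{-2}$, that is, $1/\kappa \leq 1 + 1/(1+\sqrt{L})$. Therefore, the right-hand side of \eqref{E:twoterms} is at most
\[
\frac{2 + \sqrt{L/2}}{\sqrt{2\pi}} + \frac{1}{2} \leq \sqrt{\frac{L}{4\pi}} + \frac{4}{3} \,.
\]
Together with \eqref{E:reduce}, this is the assertion.
\end{proof}

The first bracket in \eqref{E:split} vanishes in Euclidean space but not on a general network. Estimating it with Lemma \ref{L:off} would double the leading constant. It turns out that no logarithm is needed on the diagonal. For a node $y$, let $\Delta^y$ denote the compression of $\Delta$ to the functions that vanish at $y$. This operator is positive definite.

\begin{lemma} \label{L:diagonal}
For all nodes $x,y$ and all $T>0$,
\[
\left| p_T(x,x) - p_T(y,y) \right| \leq \frac{32}{\pi} \, \frac{R(x,y)}{T} \,.
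\]
\end{lemma}

\begin{proof}
Assume that $x \neq y$ and write $R = R(x,y)$. Consider the rational functions
\begin{gather*}
G_z(u,v) = \sum_{k \geq 1} \frac{\phi_k(u)\phi_k(v)}{z + \lambda_k} \,, \qquad
U(z) = G_z(x,x) - G_z(y,y) \,, \\
A(z) = \left((z + \Delta^y)^{-1} e_x\right)(x) \,, \qquad
B(z) = \left((z + \Delta^x)^{-1} e_y\right)(y) \,.
\end{gather*}
By \eqref{E:potential}, $A(0) = B(0) = R$.

First, let $z = \rho > 0$. Put $\chi_x = G_\rho(x,y)/G_\rho(y,y)$ and $\chi_y = G_\rho(x,y)/G_\rho(x,x)$, which are nonnegative. The function $h = G_\rho(x,\cdot) - \chi_x G_\rho(y,\cdot)$ vanishes at $y$ and satisfies
\begin{equation} \label{E:killed}
(\rho + \Delta) h = e_x - \chi_x e_y \,.
\end{equation}
Hence, $h = (\rho + \Delta^y)^{-1} e_x$, and $h \geq 0$ by the maximum principle. Evaluating at $x$, and then exchanging the roles of $x$ and $y$, we get
\begin{equation} \label{E:AB}
A(\rho) = (1 - \chi_x\chi_y)\, G_\rho(x,x) \,, \qquad
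B(\rho) = (1 - \chi_x\chi_y)\, G_\rho(y,y) \,.
\end{equation}
Pairing \eqref{E:killed} with the constant $1$ gives $\rho\ip{h}{1} = 1 - \chi_x$, so that $\chi_x < 1$. Pairing it with the potential $g$ gives $\rho\ip{h}{g} + A(\rho)/R = 1$. As $g \leq 1$, it follows that $R - A(\rho) \leq R(1-\chi_x)$. Likewise, $\chi_y<1$ and $R - B(\rho) \leq R(1-\chi_y)$. Thus,
\begin{equation} \label{E:realaxis}
\frac{G_\rho(y,y)}{B(\rho)} \left(2R - A(\rho) - B(\rho)\right)
\leq R \, \frac{(1-\chi_x) + (1-\chi_y)}{1 - \chi_x\chi_y} \leq 2R \,.
\end{equation}
From \eqref{E:AB}, we also obtain the following identity for $z>0$, and therefore as an identity of rational functions:
\begin{equation} \label{E:U}
U(z) = \frac{G_z(y,y)}{B(z)} \Big( \left(R - B(z)\right) - \left(R - A(z)\right) \Big).
\end{equation}

Next, let $z = \rho e^{\pm 2\pi i/3}$. For $\nu \geq 0$, we have $(\rho+\nu)/2 \leq |z+\nu| \leq \rho+\nu$ and
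\[
\operatorname{Re} \frac{e^{\pm i\pi/3}}{z+\nu} = \frac{\rho+\nu}{2|z+\nu|^2} \geq \frac{1}{2(\rho+\nu)} \,.
\]
So any sum $S(z) = \sum_k c_k/(z+\nu_k)$ with $c_k, \nu_k \geq 0$ satisfies
\[
S(\rho)/2 \leq |S(z)| \leq 2S(\rho) \,.
\]
By the spectral theorem, $G_z(y,y)$, $B(z)$, $(R - A(z))/z$ and $(R - B(z))/z$ are sums of this form. Hence, \eqref{E:realaxis} and \eqref{E:U} imply that $|U(z)| \leq 16R$ on both rays.

Since $\phi_1$ is constant, the poles of $U$ lie among the points $-\lambda_k$, $k \geq 2$. Let $\mathcal{C}$ be the union of the two rays, oriented upward. By the residue theorem,
\[
\left| p_T(x,x) - p_T(y,y) \right|
= \left| \frac{1}{2\pi i} \int_{\mathcal{C}} e^{Tz} U(z) \, dz \right|
\leq \frac{16R}{\pi} \int_0^\infty e^{-T\rho/2} \, d\rho = \frac{32R}{\pi T} \,. \qedhere
\]
\end{proof}

We can now state the stability theorem. Set $\omega_n(0) = 0$ and, for $s>0$,
\[
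\omega_n(s) = s \left( \sqrt{\frac{\log\left(1 + \min\{n, 4/s\}\right)}{4\pi}} + 7 \right).
\]

\begin{theorem}[Stability of Fr\'{e}chet vectors] \label{T:network}
Let $\xi, \zeta$ be probability distributions on a connected, weighted network with $n$ nodes of unit mass. For each $t>0$,
\begin{equation} \label{E:main}
\|F_{\xi,t} - F_{\zeta,t}\|_\infty \leq \omega_n\!\left( \frac{W_2^2(\xi,\zeta)}{t} \right).
\end{equation}
More precisely, every $\mu \in \Gamma(\xi,\zeta)$ satisfies
\begin{equation} \label{E:cost}
\|F_{\xi,t} - F_{\zeta,t}\|_\infty \leq
\int \min\left\{ \omega_n\!\left(\frac{R}{t}\right), \, 2D_t\sqrt{\frac{R}{2et}} \right\} d\mu \,.
\end{equation}
\end{theorem}

\begin{proof}
Fix nodes $x \neq y$ and $v$, and write $R = R(x,y)$. Apply Lemmas \ref{L:off} and \ref{L:diagonal} with $T = 2t$ and $f = e_v$, noting that $\|f\|_2 = 1$ and $m(X) = n$. By \eqref{E:split},
\[
\left| d_t^2(x,v) - d_t^2(y,v) \right| \leq
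\frac{R}{t} \left( \sqrt{\frac{\log(1 + \min\{n, 4t/R\})}{4\pi}} + \frac{4}{3} + \frac{16}{\pi} \right),
\]
which is at most $\omega_n(R/t)$. Combined with \eqref{E:first} and \eqref{E:coupling}, this proves \eqref{E:cost}. Inequality \eqref{E:main} follows because $\omega_n$ is concave.
\end{proof}

For unit masses, $D_t^2 \leq 2e^{-2\lambda_2 t} \leq 2(\Tr e^{-2t\Delta} - 1)$. If $\mu$ is optimal for $W_1$, the right-hand side of \eqref{E:cost} is thus at most $1/\sqrt{2}$ times that of \eqref{E:old}. So Theorem \ref{T:network} implies the network theorem of \cite{dlkm} for every network and every scale. The gain can be much larger.

\begin{example}
Consider point masses at adjacent nodes of the $n$-cycle with unit weights, at a scale $2 \leq t \leq n^2$. Here, $R = 1 - 1/n$ and the eigenvalues are $2 - 2\cos(2\pi k/n)$. Hence, $\Tr e^{-2t\Delta} - 1$ has order $n t^{-1/2}$ and $D_t^2$ has order $t^{-1/2}$. The bounds given by \eqref{E:old}, \eqref{E:first} and \eqref{E:main} have orders $n^{1/2} t^{-3/4}$, $t^{-3/4}$ and $t^{-1}\sqrt{\log t}$, respectively. The last one agrees, up to the logarithm, with the rate $t^{-1}$ of the Euclidean theorem on the real line.
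\end{example}

\section{Extremal Networks} \label{S:extremal}

We now show that only the additive constant in $\omega_n$ can be improved. In this section, $C$ and the constants implied by $O(\cdot)$ are absolute, and $C$ may change from one statement to the next.

\begin{example} \label{X:path}
For integers $n > k \geq 2$, consider the path with nodes $1, \ldots, k+1$ and weights
\[
w_{j,j+1} = j(j+1) \quad (1 \leq j < k), \qquad w_{k,k+1} = k \,.
\]
The first $k$ nodes have unit mass and the last has mass $n-k$. Resistances in series add, so $R(j,k+1) = 1/j$ for $j \leq k$. As we shall see, heat released at the first node drifts toward the last one and arrives near time $\log k$, within a window of width about $\sqrt{\log k}$. This produces a large temperature drop across the last edge.
\end{example}

\begin{lemma} \label{L:path}
Let $k$ be larger than an absolute constant and let $n \geq k\log k$. There is a scale $t = \frac{1}{2}\log k + O(1)$ at which the path of Example \ref{X:path} satisfies
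\begin{equation} \label{E:path}
\left| d_t^2(k,1) - d_t^2(k+1,1) \right| \geq
\frac{1}{kt} \left( \sqrt{\frac{\log k}{4\pi}} - C \right).
\end{equation}
The same holds on a weighted path with $n$ nodes of unit mass in which $R(k,k+1) = 1/k$.
\end{lemma}

\begin{proof}
Ground the last node. A unit current entering at node $j$ creates the voltage $1/\max\{i,j\}$ at node $i \leq k$. Thus, the inverse of the compression $\Delta^y$, $y = k+1$, is the $k \times k$ matrix $Q_{ij} = 1/\max\{i,j\}$. We have
\[
\Tr Q = \sum_{j=1}^k \frac{1}{j} = \log k + O(1) \,, \qquad
\Tr Q^2 = \sum_{j=1}^k \frac{2j-1}{j^2} = 2\log k + O(1) \,.
\]
The matrix $Q$ is dominated entrywise by the sum of the Ces\`{a}ro matrix $(\mathbf{1}_{j \leq i}/i)$ and its transpose. Hardy's inequality \cite[Theorem 326]{hlp} says that the Ces\`{a}ro matrix has norm at most $2$ on $\ell^2$. Hence, $\|Q\| \leq 4$.

Let $\theta_j = 1/\lambda_{j+1}$ for $1 \leq j \leq k$. If $\eta_1 \geq \ldots \geq \eta_k$ are the eigenvalues of $Q$ and $\eta_{k+1} = 0$, Cauchy interlacing gives $\eta_{j+1} \leq \theta_j \leq \eta_j \leq 4$. Therefore,
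\begin{equation} \label{E:moments}
M := \sum_j \theta_j = \log k + O(1) \,, \qquad
\sigma^2 := \sum_j \theta_j^2 = 2\log k + O(1) \,.
\end{equation}

The next computation is classical for birth and death chains \cite{km}. Since $\Delta$ is tridiagonal, Cramer's rule shows that $G_z(1,k+1)$ is a constant multiple of $1/\det(z+\Delta)$. The constant is fixed by the limit $zG_z(1,k+1) \to 1/n$ as $z \to 0$. Thus,
\[
\int_0^\infty e^{-zT} p_T(1,k+1) \, dT = \frac{1}{nz} \prod_{j=1}^k \frac{1}{1 + \theta_j z} \,.
\]
It follows that $n \, \partial_T p_T(1,k+1) = q(T)$, where $q$ is the density of a sum of independent exponential variables with means $\theta_1, \ldots, \theta_k$. The heat equation at the last node now reads
\[
k \left( p_T(1,k) - p_T(1,k+1) \right) = \left(1 - \frac{k}{n}\right) q(T) \,.
\]
Take $t = M/2$. By \eqref{E:split} and Lemma \ref{L:diagonal},
\[
\left| d_t^2(k,1) - d_t^2(k+1,1) \right| \geq
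\frac{1}{kt} \left( \left(1 - \frac{k}{n}\right) M q(M) - \frac{16}{\pi} \right).
\]
Lemma \ref{L:local} below and \eqref{E:moments} give $Mq(M) \geq \sqrt{(\log k)/4\pi} - O(1)$. Since $k/n \leq 1/\log k$, we obtain \eqref{E:path}.

To get unit masses, replace the last node by nodes $k+1, \ldots, n$ of unit mass, joined consecutively by edges of weight $w$. This does not change $R(k,k+1)$. On both paths, apply Lemma \ref{L:hilbert} with $\iota j = \mathbf{1}_{[0,R(1,j)]} \in L^2(\real)$. As $w \to \infty$, we have $\iota j \to \iota(k+1)$ for $j > k$. So the operator $\Sigma$, and with it the diffusion distances among the first $k+1$ nodes, converge to those of Example \ref{X:path}. Hence, \eqref{E:path} holds for large $w$ after increasing $C$ by one.
\end{proof}

\begin{lemma} \label{L:local}
Let $q$ be the density of a sum of independent exponential variables with means $\theta_j \in (0,4]$. If $M = \sum_j \theta_j$ and $\sigma^2 = \sum_j \theta_j^2 \geq 128$, then
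\[
q(M) \geq \frac{1}{\sqrt{2\pi}\,\sigma} - \frac{C}{\sigma^2} \,.
\]
\end{lemma}

\begin{proof}
The characteristic function of the centered sum has modulus $\varphi(u) = \prod_j (1 + \theta_j^2u^2)^{-1/2}$ and argument $\vartheta(u) = \sum_j (\arctan(\theta_j u) - \theta_j u)$. By concavity of the logarithm,
\[
\frac{\theta_j^2}{16} \log(1 + 16u^2) \leq \log(1 + \theta_j^2u^2) \leq \theta_j^2u^2 \,.
\]
With $\nu = \sigma^2/32 \geq 4$, this gives $e^{-\sigma^2u^2/2} \leq \varphi(u) \leq (1+16u^2)^{-\nu}$. Also, $|\vartheta(u)| \leq \sum_j \theta_j^3|u|^3/3 \leq 4\sigma^2|u|^3/3$. By Fourier inversion and the inequality $\cos\vartheta \geq 1 - |\vartheta|$,
\[
q(M) = \frac{1}{2\pi} \int_\real \varphi \cos\vartheta \, du \geq
\frac{1}{\sqrt{2\pi}\,\sigma} - \frac{2\sigma^2}{3\pi} \int_\real \frac{|u|^3 \, du}{(1+16u^2)^{\nu}} \,.
\]
The last integral equals $1/\left(256(\nu-1)(\nu-2)\right) = O(\sigma^{-4})$.
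\end{proof}

\begin{theorem}[Optimality of the modulus] \label{T:sharp}
For all $n \geq 2$, $t>0$ and $0 < s \leq 1$, there are probability distributions $\xi,\zeta$ on a weighted path with $n$ nodes of unit mass such that $W_2^2(\xi,\zeta) = st$ and
\[
\|F_{\xi,t} - F_{\zeta,t}\|_\infty \geq \omega_n(s) - Cs \,.
\]
\end{theorem}

\begin{proof}
Multiplying all weights by $c>0$ and dividing $t$ by $c$ changes neither $d_t$ nor $R/t$. We may therefore choose the scale. Let $\Lambda = \min\{n, 1/s\}$. Since $1 + \min\{n,4/s\} \leq 5\Lambda$,
\begin{equation} \label{E:omega}
\omega_n(s) \leq s \left( \sqrt{\frac{\log\Lambda}{4\pi}} + 8 \right).
\end{equation}
If $\Lambda$ is below an absolute constant, then $\omega_n(s) - Cs \leq 0$ for large $C$, and any pair with $W_2^2 = st$ will do.

Otherwise, let $k = \lfloor \Lambda/\log\Lambda \rfloor$. Then, $k\log k \leq \Lambda \leq n$ and $\sqrt{\log k} = \sqrt{\log\Lambda} + O(1)$. Take the path with unit masses and the scale $t$ provided by Lemma \ref{L:path}. As $t \leq \log k$, we have $skt \leq s\Lambda \leq 1$. So we may define
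\[
\zeta = \delta_{k+1} \,, \qquad \xi = skt \, \delta_k + (1 - skt)\, \delta_{k+1} \,.
\]
The only coupling of these distributions gives $W_2^2(\xi,\zeta) = st$. By \eqref{E:path},
\[
\left| F_{\xi,t}(1) - F_{\zeta,t}(1) \right| \geq s \left( \sqrt{\frac{\log k}{4\pi}} - C \right).
\]
Comparison with \eqref{E:omega} completes the proof.
\end{proof}

Theorems \ref{T:network} and \ref{T:sharp} together give the formula in the abstract. In particular, the best constant in front of $W_2^2/t$ on networks with $n$ nodes is $\sqrt{(\log n)/4\pi} + O(1)$. We can also identify the power laws that hold with no dependence on the network.

\begin{corollary}
For $p \geq 1$, let $K_p \in [0,\infty]$ be the least constant such that
\[
\|F_{\xi,t} - F_{\zeta,t}\|_\infty \leq K_p \left( \frac{W_p(\xi,\zeta)}{\sqrt{t}} \right)^{p}
\]
for all connected networks, scales and distributions. Then, $K_p = \infty$ for $p \geq 2$, and
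\[
K_p = \frac{1}{\sqrt{4\pi e(2-p)}} + O(1) \qquad \text{uniformly for } 1 \leq p < 2 \,.
\]
\end{corollary}

\begin{proof}
Put $\delta = 1 - p/2$ and suppose first that $\delta>0$. For $s \leq 1$, we have $s^\delta\sqrt{\log(1/s)} \leq (2e\delta)^{-1/2}$. So \eqref{E:omega} gives $\omega_n(s) \leq \left((8\pi e\delta)^{-1/2} + 8\right)s^{p/2}$. For pairs of nodes with $s = R/t > 1$, we use $|d_t^2(x,v) - d_t^2(y,v)| \leq D_t^2 \leq 2s^{p/2}$ instead. By \eqref{E:coupling}, $K_p \leq (8\pi e\delta)^{-1/2} + 8$.

Conversely, for any $p$, the point masses at $k$ and $k+1$ in Lemma \ref{L:path} show that
\[
K_p \geq (kt)^{-\delta} \left( \sqrt{\frac{\log k}{4\pi}} - C \right).
\]
If $\delta \leq 0$, let $k \to \infty$. If $\delta>0$ is small, take $k = \lceil e^{1/(2\delta)} \rceil$. Then, $(kt)^{-\delta} = e^{-1/2}\left(1 + O(\delta\log(1/\delta))\right)$, so that $K_p \geq (8\pi e\delta)^{-1/2} - O(1)$. For $\delta$ bounded away from zero, this lower bound is trivial.
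\end{proof}

\section{Diffusion Fr\'{e}chet Functions on Resistance Spaces} \label{S:spaces}

The lemmas of Section \ref{S:networks} allow arbitrary masses and any number of nodes, so their consequences survive passage to a continuum. Let $(\en,\mathcal{F})$ be a resistance form on a set $X$ with at least two points \cite[Section 2.3]{kigami01}. In particular, $\mathcal{F}$ is a space of functions on $X$, the quotient of $\mathcal{F}$ by the constants is a Hilbert space under $\en$, and the supremum in \eqref{E:spectral} defines a metric $R$. If $(X,R)$ is compact and $m$ is a finite Borel measure with full support, we call $(X,R,m)$ a {\em compact resistance space}. Examples include compact metric graphs, compact real trees and the Sierpi\'{n}ski gasket. On an interval, $R$ is the Euclidean distance, so $W_2^2$ is the usual $1$-Wasserstein distance.

We use two standard facts (see \cite[Sections 2.3--2.4]{kigami01} and \cite[Chapters 8--10]{kigami12}).
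\begin{itemize}
\item[(i)] Every finite subset of $X$ carries a connected, weighted network whose effective resistance is the restriction of $R$.
\item[(ii)] $(\en,\mathcal{F})$ is a Dirichlet form on $L^2(m)$ whose generator has compact resolvent. Its eigenvalues $0 = \lambda_1 < \lambda_2 \leq \ldots$ and orthonormal eigenfunctions $\phi_k \in \mathcal{F}$ give the heat kernel $p_t(x,y) = \sum_k e^{-\lambda_k t}\phi_k(x)\phi_k(y)$.
\end{itemize}
Define $d_t(x,y) = \|p_t(x,\cdot) - p_t(y,\cdot)\|_2$, and define $V_{\alpha,t}$ by \eqref{E:frechet}. The functions $\phi_k/\sqrt{\lambda_k}$, $k \geq 2$, form an orthonormal basis of $\mathcal{F}$ modulo constants. By Parseval's identity, \eqref{E:spectral} remains valid. Hence, Lemma \ref{L:hilbert} holds on $X$ with the same proof.

\begin{theorem}[Stability on resistance spaces] \label{T:spaces}
Let $(X,R,m)$ be a compact resistance space and $R_\ast = \max R$. Let $\alpha \neq \beta$ be Borel probability measures on $X$ and write $W_2 = W_2(\alpha,\beta)$. For each $t>0$,
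\[
\|V_{\alpha,t} - V_{\beta,t}\|_\infty \leq \frac{W_2^2}{t}
\left( \sqrt{\frac{1}{4\pi} \log\left( 1 + \min\left\{ \frac{R_\ast}{W_2^2}, \frac{R_\ast \, m(X)}{t} \right\} \right)} + 9 \right).
\]
The coefficient $1/4\pi$ cannot be lowered, even if the minimum is replaced by either of its entries and $9$ by any other absolute constant.
\end{theorem}

\begin{proof}
Fix points $x \neq y$ and $v$. Put
\[
R = R(x,y) \,, \qquad
\Theta = 1 + R_\ast \min\left\{ \frac{1}{R}, \frac{m(X)}{t} \right\}, \qquad
\ell = \sqrt{\log\Theta} \,.
\]
Since $\ell$ is a concave function of $1/R$, the discussion following \eqref{E:coupling} reduces the upper bound to
\begin{equation} \label{E:three}
\left| d_t^2(x,v) - d_t^2(y,v) \right| \leq \frac{R}{t} \left( \frac{\ell}{\sqrt{4\pi}} + 9 \right).
\end{equation}

Suppose first that $X$ is finite. The mass of $v$ may be tiny, so we let heat spread for a short time before applying Lemma \ref{L:off}. Set
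\[
\tau = \frac{2t}{2+\ell} \,, \qquad T = 2t - \tau = (1+\ell)\tau \,, \qquad f = p_\tau(v,\cdot) \,.
\]
The constant function $1/m(X)$ is the $m$-average over $u$ of the functions $p_\tau(u,\cdot)$. Its distance to $f$ is thus at most $D_\tau$. By orthogonality and \eqref{E:first},
\[
\|f\|_2^2 \leq \frac{1}{m(X)} + D_\tau^2 \leq \frac{1}{m(X)} + \frac{R_\ast}{2e\tau} \,.
\]
As $T \geq t$, the number $N = \min\{m(X), 2T/R\}$ satisfies $NR_\ast \leq 2T\Theta$. Hence,
\[
1 + N\|f\|_2^2 \leq 2 + \frac{1+\ell}{e}\,\Theta \leq e^{1+\ell}\,\Theta \leq e^{(1+\ell)^2} \,.
\]
Now $P_Tf = p_{2t}(v,\cdot)$. By \eqref{E:split} and Lemmas \ref{L:off} and \ref{L:diagonal}, the left-hand side of \eqref{E:three} is at most
\[
\frac{R}{t} \left( \frac{2+\ell}{1+\ell} \left( \frac{1+\ell}{\sqrt{4\pi}} + \frac{4}{3} \right) + \frac{16}{\pi} \right)
\leq \frac{R}{t} \left( \frac{\ell}{\sqrt{4\pi}} + \frac{1}{\sqrt{\pi}} + \frac{8}{3} + \frac{16}{\pi} \right).
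\]
The three constants add up to less than $9$, which proves \eqref{E:three} in this case.

For general $X$, let $X_j$ be a finite $(1/j)$-dense subset that contains $x$, $y$ and $v$. Let $\pi_j \colon X \to X_j$ be a Borel nearest point map. Because $m$ has full support, $m_j = (\pi_j)_\ast m$ gives positive mass to every point of $X_j$. By (i), $X_j$ is a network with resistance $R$. With the masses $m_j$, it has total mass $m(X)$ and resistance diameter at most $R_\ast$. So its diffusion distance satisfies \eqref{E:three}.

Take a map $\iota \colon X \to H$ as in Lemma \ref{L:hilbert} and use its restriction for $X_j$. The corresponding operator $\Sigma_j$ is obtained by replacing $\iota$ with $\iota \circ \pi_j$ in the definition of $\Sigma$. Since $\iota$ is bounded and $\|\iota \pi_j u - \iota u\|_H^2 \leq 1/j$ for all $u$, we have $\Sigma_j \to \Sigma$ in norm. By Lemma \ref{L:hilbert}, the diffusion distances among $x$, $y$, $v$ in $X_j$ converge to those in $X$. This proves \eqref{E:three}.

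Finally, consider Example \ref{X:path} with $n = \lceil k\log k \rceil$, $\alpha = \delta_k$, $\beta = \delta_{k+1}$ and the scale $t$ of Lemma \ref{L:path}. Here, $R_\ast = 1$ and $W_2^2 = 1/k$. The two entries of the minimum are $k$ and $(2+o(1))k$. Letting $k \to \infty$ in \eqref{E:path} shows that the coefficient is optimal for each of them.
\end{proof}

\section{Concluding Remarks} \label{S:remarks}

We determined, up to an additive absolute constant, the worst-case ratio of the error in a diffusion Fr\'{e}chet vector to $W_2^2/t$. On the real line, the theorem of \cite{dlkm} bounds the corresponding ratio by $1/\sqrt{8\pi e}$. Our results show that arbitrary networks and compact resistance spaces behave like the line up to the square root of a logarithm, and that weighted paths already incur the full loss. Since Theorem \ref{T:spaces} allows arbitrary masses, it also covers diffusion distances built from the degree-normalized Laplacian.

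The additive constants $7$ and $9$ have not been optimized, and most of their size comes from Lemma \ref{L:diagonal}. We do not know the best constant in that lemma, or the exact value of $K_1$. The method also needs finite resistance between points, so it does not apply to manifolds of dimension two or more. Finding the optimal modulus of stability there, for instance under a lower bound on the curvature, is a natural next problem.

\end{document}
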